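# Hidden convexity under the Restricted Diagonal Property and an application to sparse Poisson denoising

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dupé and Anthoine introduced the Restricted Diagonal Property (RDP) to extend Subspace Pursuit to costs that may be non-convex. We ask how non-convex a differentiable cost can be, on coordinate subspaces of dimension at most $r$, when its gradient has the RDP of order $r$ with constant $\delta<1$. If $\delta<\sqrt3/2$, the cost is strongly convex in one fixed set of coordinates and strongly concave in the others, and $\sqrt3/2$ is optimal. If the cost is bounded below on $k$-sparse vectors, it is strongly convex on these subspaces for $\delta<\tau_k$, where the optimal threshold satisfies $1-\tau_k^2\sim(10\sqrt5-22)/k$ as $k\to\infty$. For every $\delta<1$, the coordinates split into $O(1/(1-\delta))$ convex or concave blocks, and this order is optimal. We also show that the smoothed Poisson likelihood fails the RDP of order $k$ for all $\delta<1$ whenever the $k$-sparse denoising problem has a nonzero feasible point.

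**Index Terms:** Restricted Diagonal Property, restricted strong convexity, Subspace Pursuit, Poisson denoising.

## 1. INTRODUCTION

Guarantees for greedy sparse minimization usually assume that the cost is convex along sparse directions [2, 3]. Generalized Subspace Pursuit (GSP) [1] appears to be an exception. Its analysis only asks that increments of the gradient be close to the action of a diagonal matrix. The entries of this matrix may have either sign, may be arbitrarily large, and may change with the pair of points. This is presented in [1] as a route to non-convex costs. The later work [4] treats sparse zeros of operators, and includes a uniform variant in which the diagonal is fixed by assumption.

It does not seem to have been asked which non-convex costs the property admits. The closest results concern injective gradients. Ball [5] proved that a $C^1$ function on an open convex set is strictly convex if its gradient is locally injective and it has one locally supporting hyperplane. Su, Zhang and Zhao [6] study smooth costs with curvature bounded away from zero, and exhibit some that have no fixed orthogonal convex-concave splitting. These results do not pass from small coordinate subspaces to larger ones, which is the step needed here.

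We make three contributions. 1) We find the exact constant below which the RDP forces a fixed convex-concave splitting of the coordinates. 2) We show that for every $\delta<1$, non-convexity is already visible on a number of coordinates that depends only on $\delta$, and we find the sharp asymptotics of this number. 3) We split the coordinates into a number of convex or concave blocks that has the optimal order. In particular, every cost covered by the convergence theorem of [1] is restricted strongly convex.

Section 2 states the results and Section 3 proves them. Section 4 turns to the Poisson cost of [1].

## 2. HIDDEN CONVEXITY

### 2.1. Setting

Let $f:\mathbb R^n\to\mathbb R$ be differentiable, and consider
$$\min f(x)\quad\text{s.t.}\quad\|x\|_0\le k.\tag{P}$$
We write $\mathbb R^S$ for the vectors supported in $S$, and $A_S$ for the principal submatrix of $A$ indexed by $S$. Let $\mathcal D_1$ be the set of diagonal matrices with all $|D_{ii}|\ge1$.

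**Definition 1** ([1]). The cost $f$ satisfies $\mathrm{RDP}(r,\delta)$ if, whenever $|R|\le r$ and $a,b\in\mathbb R^R$, some $D\in\mathcal D_1$ satisfies
$$\|\nabla f(a)-\nabla f(b)-D(a-b)\|\le\delta\|a-b\|.\tag{1}$$

Throughout, $0<\delta<1$, $\varepsilon=1-\delta$ and $\kappa=1-\delta^2$. A function is $\varepsilon$-strongly convex if it remains convex after subtracting $\varepsilon\|\cdot\|^2/2$.

A set $C$ of coordinates is a *convex block* if, for all $|R|\le r$ and $c\in\mathbb R^R$, the cost $f$ is $\varepsilon$-strongly convex on $c+\mathbb R^{C\cap R}$. It is a *concave block* if it is a convex block for $-f$.

*Remark 1.* The full set of coordinates is a convex block exactly when $f$ is $\varepsilon$-strongly convex on every coordinate subspace of dimension at most $r$. We then call $f$ *restricted strongly convex*.

### 2.2. Theoretical guarantees

**Theorem 2** (Fixed signs). *Let $f$ satisfy $\mathrm{RDP}(r,\delta)$ with $\delta<\sqrt3/2$. Let $I$ be the set of $i$ such that $f$ is bounded below on the $i$-th axis. Then $I$ is a convex block and its complement is a concave block.*

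*For $\delta=\sqrt3/2$ and any $n\ge r\ge2$, some quadratic cost satisfies $\mathrm{RDP}(r,\delta)$ and admits no partition into a convex and a concave block.*

Above $\sqrt3/2$ the axes no longer decide convexity, but the $k$-sparse vectors still do if $k$ is large enough. Let $\tau_k$ be the largest number with the following property: for all $n,r$ and $\delta<\tau_k$, every cost that satisfies $\mathrm{RDP}(r,\delta)$ and is bounded below on $k$-sparse vectors is restricted strongly convex. Set
$$K=10\sqrt5-22\approx0.3607.$$

**Theorem 3** (Convexity propagates). *We have $\tau_1=\sqrt3/2$ and, for every $k\ge1$,*
$$\frac K{k+2}\le1-\tau_k^2\le\min\Big\{\frac14,\frac1{k+1}\Big\}.$$
*Moreover, $\lim_{k\to\infty}k(1-\tau_k^2)=K$.*

**Theorem 4** (Few blocks). *If $f$ satisfies $\mathrm{RDP}(r,\delta)$ with $\delta<1$, the coordinates can be partitioned into at most $2+4/(1-\delta)$ blocks, each convex or concave. For every $m\ge2$, some quadratic cost satisfies the RDP of every order with $1-\delta^2=1/(28m+49)$ and needs $m$ blocks when $r\ge2$.*

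None of the upper bounds depends on $n$ or $r$. The convergence theorem [1, Theorem 2] assumes that (P) has a solution and that $f/\beta$ satisfies $\mathrm{RDP}(3k,\delta_0)$ for some $\beta>0$, with an explicit $\delta_0<0.14$. The first assumption puts every coordinate in $I$, so Theorem 2 gives the following.

**Corollary 5.** *Under the hypotheses of [1, Theorem 2], $f$ is $0.86\beta$-strongly convex on every coordinate subspace of dimension at most $3k$.*

Both minimization steps of GSP are therefore strongly convex programs. The indefinite quadratic given as an example in [1] does have the RDP, but it is unbounded below on an axis, so (P) has no solution for it.

The RDP still adds generality to the usual assumptions, because it puts no upper bound on the curvature along the axes. For the same reason, our proofs cannot assume that $\nabla f$ is Lipschitz.

## 3. PROOFS

For $a,b\ge0$ let $h(a,b)=a^2-(a-b)_+^2$. This function is homogeneous of degree two and nondecreasing in $b$. For real $x,z$ set
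$$\gamma(x,z)=\begin{cases}h(|x|,|z|)&x\ne0,\\-z^2&x=0.\end{cases}$$
Then
$$2|xz|-z^2\le\gamma(x,z)\le\min\{x^2,2|xz|\}.\tag{2}$$
Minimizing over each diagonal entry separately shows that $\|z-Dx\|\le\delta\|x\|$ for some $D\in\mathcal D_1$ if and only if
$$\kappa\|x\|^2\le\sum_i\gamma(x_i,z_i).\tag{3}$$

A symmetric matrix $A$ is *$\kappa$-admissible* if (3) holds for all $x$ with $z=Ax$. Such a matrix is invertible, and its principal submatrices are $\kappa$-admissible.

### 3.1. From costs to matrices

The first lemma is a quantitative variant of Ball's theorem [5].

**Lemma 6.** *Let $\varphi\in C^1(\mathbb R^d)$ satisfy $\|\nabla\varphi(a)-\nabla\varphi(b)\|\ge\varepsilon\|a-b\|$ for all $a,b$. If $\varphi$ minus some linear function is bounded below or has a local minimizer, then $\varphi$ is $\varepsilon$-strongly convex.*

*Proof.* Subtract the linear function. There is at most one critical point, and every sequence along which $\nabla\varphi\to0$ is Cauchy. In particular the Palais–Smale condition holds.

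If $\varphi$ is bounded below, Ekeland's principle gives a minimizing sequence along which $\nabla\varphi\to0$, so the minimum is attained. If $\varphi$ has a local minimizer, it is strict, being the only critical point. It is then global, since otherwise the mountain pass theorem [7] would give a second critical point. In both cases there is a global minimizer $a$.

Fix $y\ne a$ and put $L=\|y-a\|$. By Peano's theorem, the equation $\dot u=-\nabla\varphi(u)/\|\nabla\varphi(u)\|$ with $u(0)=y$ has a solution on $[0,L)$, and $\|u(t)-a\|\ge L-t$. Hence
$$\varphi(y)-\varphi(a)\ge\int_0^L\|\nabla\varphi(u(t))\|\,dt\ge\frac\varepsilon2\|y-a\|^2.\tag{4}$$
For any $b$, the function $\varphi-\langle\nabla\varphi(b),\cdot\rangle$ is therefore coercive, and is minimized at its only critical point $b$. Applying (4) to it gives the strong convexity inequality at $b$. ∎

**Lemma 7.** *Let $f$ satisfy $\mathrm{RDP}(r,\delta)$ and let $|R|\le r$. Then $f$ is $C^1$ on $\mathbb R^R$. There is a $\kappa$-admissible matrix $A$, indexed by $R$, such that for every $S\subseteq R$ the following are equivalent:*

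*(a) $f$ is bounded below on $\mathbb R^S$;*

*(b) $f$ is $\varepsilon$-strongly convex on $c+\mathbb R^S$ for every $c\in\mathbb R^R$;*

*(c) $A_S$ is positive definite.*

*Proof.* We work in $\mathbb R^R$. By (1), the gradient of the restriction of $f$ to any slice $c+\mathbb R^S$ satisfies the inequality of Lemma 6. Also, $|\partial_if(a)-\partial_if(b)|\le\delta\|a-b\|$ whenever $a_i=b_i$.

On a line parallel to $e_i$, the derivative $\partial_if$ is injective and has the intermediate value property. It is thus strictly monotone and continuous on that line. The Lipschitz bound in the other variables then makes $f$ a $C^1$ function. The continuous function $\partial_if(c+e_i)-\partial_if(c)$ never vanishes, so it has a constant sign $\sigma_i$.

Let $E$ be the set of $c$ such that $f$ is $\varepsilon$-strongly convex on $c+\mathbb R^S$. This set is closed. It is also open. Indeed, if $c\in E$, then $f(c+\cdot)$ has a minimizer in $\mathbb R^S$ and is larger by at least $\varepsilon/2$ on the unit sphere around it. Nearby slices therefore have a local minimizer, and Lemma 6 applies to them. So $E$ is empty or all of $\mathbb R^R$. Together with Lemma 6, this proves (a)⇔(b).

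The function $\sigma_i\partial_if(a)+\delta\sum_{j\ne i}a_j$ is nondecreasing in each variable. Every such function is Fréchet differentiable almost everywhere [8]. So $f$ is twice differentiable at some point $c$, with a symmetric Hessian $A$. Apply (1) to $c+tx$ and $c$, keep the coordinates in $R$, divide by $t$ and let $t\downarrow0$. Since $\{Dx:D\in\mathcal D_1\}$ is closed, $A$ is $\kappa$-admissible.

Clearly (b) implies (c). Under (c), $f$ minus its tangent at $c$ has a local minimum on $c+\mathbb R^S$. Lemma 6 gives $c\in E$, and (b) follows. ∎

### 3.2. Minimal obstructions

Call a symmetric matrix of size $m\ge2$ *critical* if it is not positive definite but all its proper principal submatrices are. An admissible critical matrix is invertible, so by interlacing it has exactly one negative eigenvalue. These are the symmetric almost P-matrices, and passing to their inverses, as we do below, is a classical device (see [9]).

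**Lemma 8.** *Let $\kappa_m$ be the supremum of the $\kappa$ for which a $\kappa$-admissible critical matrix of size $m$ exists. Then (a) $\kappa_m\le1/4$, (b) $\kappa_m\le1/m$, and (c) $\limsup_m m\kappa_m\le K$.*

*Proof of (a).* Eliminate all but two coordinates by setting the corresponding entries of $Ax$ to zero. The eliminated coordinates contribute nothing to the right side of (3), so the Schur complement is $\kappa$-admissible. Its diagonal is positive and its determinant is negative. Write it as
$$\begin{pmatrix}\lambda&b\\b&\mu\end{pmatrix},\qquad0<\lambda\le\mu,\quad b^2>\lambda\mu,$$
and put $w=b^2-\lambda^2>0$.

Testing (3) at $(1,0)$ gives $\kappa\le h(1,\lambda)-b^2$. Thus $\lambda<|b|<1$ and
$$\kappa+w\le2\lambda(1-\lambda)\le\tfrac12.$$
Testing at $(b,-\lambda)$, whose image is $(0,b^2-\lambda\mu)$, gives
$$\kappa(w+2\lambda^2)\le h(\lambda,w).\tag{5}$$

Suppose $\kappa>1/4$, so that $w<1/4$. If $w\ge\lambda$, then (5) gives $\kappa w\le\lambda^2\le w^2$, a contradiction. If $w<\lambda$, then (5) gives
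$$0>\tfrac14(w+2\lambda^2)-2\lambda w+w^2=\tfrac12(\lambda-2w)^2+w(\tfrac14-w),$$
which is again impossible.

*Proof of (b).* Put $N=-A^{-1}$. By Cramer's rule, $N_{ii}>0$. As $N$ has exactly one positive eigenvalue, we can write $N=vv^T-G$ with $G\succeq0$ and $Gv=0$. Then $G_{ii}<v_i^2$.

Changing the signs of coordinates preserves admissibility, so assume that all $v_i>0$. There are vectors $p_i$ with $\|p_i\|<1$ such that
$$N_{ij}=v_iv_jn_{ij},\qquad n_{ij}=1-\langle p_i,p_j\rangle.$$
For $x=Nz$ we have $Ax=-z$ and $\|x\|^2\ge\|v\|^2\langle v,z\rangle^2$. Hence (3) gives
$$\kappa\|v\|^2\langle v,z\rangle^2\le\sum_j\gamma\big((Nz)_j,z_j\big).\tag{6}$$
For $z=e_i$ this reads
$$\kappa\|v\|^2v_i^2\le h(v_i^2n_{ii},1)\le v_i^4.\tag{7}$$
Choosing the smallest $v_i$ yields $\kappa\le1/m$.

*Proof of (c).* Take a sequence of admissible critical matrices with $m\to\infty$ and $m\kappa\to K'>0$. We must show that $K'\le K$.

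We first find a large set of coordinates that look alike. Each of the $\lfloor\sqrt m\rfloor$ indices with smallest $v_i$ satisfies
$$\kappa\|v\|^2\ge K_mv_i^2,\qquad K_m:=\kappa(m-\sqrt m)\to K'.$$
Apply the pigeonhole principle to rounded values of $n_{ii}$, and Ramsey's theorem to rounded values of $n_{ij}\in(0,2)$. Along a subsequence, this gives sets $\Lambda_m$ of such indices, with $|\Lambda_m|\to\infty$, and numbers $s,b$ such that
$$n_{ii}\to s,\qquad n_{ij}\to b,$$
uniformly over distinct $i,j\in\Lambda_m$. We have $\|p_i-p_j\|^2\to2(b-s)$, and the squared norm of the mean of the $p_j$ over $\Lambda_m$ tends to $1-b$. Thus $0\le s\le b\le1$.

Fix $i\in\Lambda_m$ and put $M_m=v_i^{-2}$. By (7) and homogeneity,
$$K_m\le h(n_{ii},M_m).\tag{8}$$

For a second test, let $\ell=|\Lambda_m|-1$ and let $b_m$ be the mean of $n_{ij}$ over $j\in\Lambda_m\setminus\{i\}$. Define $z$, supported in $\Lambda_m$, by
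$$z_i=\frac{b_m}{v_i},\qquad z_j=-\frac{n_{ii}}{\ell v_j}\quad(j\ne i).$$
Then $\langle v,z\rangle=b_m-n_{ii}$, and $(Nz)_i=0$ exactly. For the other $j\in\Lambda_m$ we have $(Nz)_j=v_j\big(b(b-s)+o(1)\big)$, uniformly. From (6) and (2),
$$\frac{K_m(b_m-n_{ii})^2}{M_m}+b_m^2M_m\le2sb(b-s)+o(1).\tag{9}$$

By (8) and (2), $s^2\ge K'$ and $M_m$ stays away from zero. Then (9) shows that $M_m$ is bounded and that $b>s$. Pass to a limit $M>0$ of $M_m$, and set $d=bM/(b-s)$. Inequalities (8) and (9), and the bound $b\le1$, become
$$K'\le s^2-(s-M)_+^2,\qquad K'\le s^2-(d-s)^2,\qquad M\le(1-s)d.$$
With $\eta=\sqrt{s^2-K'}$, they give $s-\eta\le M\le(1-s)(s+\eta)$. Hence $\eta\ge s^2/(2-s)$, and
$$K'\le\frac{4s^2(1-s)}{(2-s)^2}.$$
The right side vanishes at $0$ and $1$. Its only critical point in $(0,1)$ is $s=3-\sqrt5$, where it equals $K$. ∎

### 3.3. Extremal costs

**Lemma 9.** *Let $m\ge2$, and let $\mathbf 1\in\mathbb R^m$ be the all-ones vector.*

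*(a) With $b=1/\sqrt2$, the matrix $\begin{pmatrix}1/2&-b\\-b&1/2\end{pmatrix}$ is critical and $\frac14$-admissible.*

*(b) With $d=\sqrt5-1$ and $\rho=\sqrt5-2$, the matrix $d\big(\mathrm{Id}-\mathbf 1\mathbf 1^T/(m-\rho)\big)$ is critical and $\frac K{m+1}$-admissible.*

*(c) With $\alpha=1/(4m+7)$, the matrix $\alpha\big(\mathrm{Id}-\frac23\mathbf 1\mathbf 1^T\big)$ is $\frac\alpha7$-admissible, and all its $2\times2$ principal submatrices are indefinite.*

*Proof.* The claims about definiteness are read from the eigenvalues. In each case call the matrix $A$, and write $\Gamma=\sum_i\gamma(x_i,(Ax)_i)$.

(a) By symmetry and scaling, take $x=(1,y)$ with $|y|\le1$. Then $Ax=(\frac12-by,\frac y2-b)$.

- If $y<0$, then $|(Ax)_2|\ge|y|$. Taking $D=\mathrm{diag}(1,(Ax)_2/y)$ leaves the error $|\frac12+by|\le\frac{\sqrt3}2\|x\|$.
- If $0\le y\le b$, take $D=\mathrm{diag}(1,-1)$. Then $\|Ax-Dx\|^2-\frac34\|x\|^2=2y(y-b)\le0$.
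- If $b\le y\le1$, take $D=-\mathrm{Id}$. The same difference is $2(y-b)(y-2b)\le0$.

(b) We use the identities
$$d=1+\rho,\quad d^2+2d=4,\quad2d-d^2=4\rho,\quad K=2d\rho-4\rho^2=4\rho-2d\rho.$$
If $\sum x_i=0$, then $Ax=dx$ and $D=d\,\mathrm{Id}$ works. Otherwise scale $x$ so that $x=\mathbf 1+y$ with $\sum y_i=-\rho$. Then $Ax=dy$.

Put $q(t)=\gamma(1+t,dt)-2dt$, so that $\Gamma=\sum_iq(y_i)-2d\rho$. By (2),
$$q(t)\ge4\rho t^2\quad(t\in\mathbb R),\qquad\gamma(1-w,-dw)\ge2dw-4w^2\quad(0\le w\le1).\tag{10}$$

We claim that $\Gamma\ge K$. Suppose first that all $y_i>-\rho$. The terms of $\Gamma$ with $y_i\ge0$ are nonnegative, and the others are at least $|y_i|(2d-4\rho)$. The negative $y_i$ have total magnitude at least $\rho$, so $\Gamma\ge\rho(2d-4\rho)=K$.

Suppose instead that some $y_i=-w$ with $w\ge\rho$. If $w\le1$, then $q(-w)\ge4w(1+\rho-w)\ge4\rho$. If $w>1$, then $q(-w)\ge4\rho w^2\ge4\rho$. Since $q\ge0$, we get $\Gamma\ge4\rho-2d\rho=K$, proving the claim.

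Now (10) and $\Gamma\ge K$ give $\|y\|^2\le(\Gamma+2d\rho)/(4\rho)\le\Gamma/K$. Therefore
$$\|x\|^2=m-2\rho+\|y\|^2\le(m+1)\Gamma/K.$$

(c) If $\sum x_i=0$, then $Ax=\alpha x$ and $\Gamma\ge(2\alpha-\alpha^2)\|x\|^2$. Otherwise scale $x$ so that $\sum x_i=3/2$. Then $Ax=\alpha(x-\mathbf 1)$. Since $3/2$ is at distance $1/2$ from the integers,
$$E:=\sum_i|x_i(x_i-1)|\ge\tfrac12\sum_i\mathrm{dist}(x_i,\{0,1\})\ge\tfrac14.$$
Thus $\|x\|^2\le E+\frac32\le7E$ and $\|x-\mathbf 1\|^2\le(4m+7)E$. By (2),
$$\Gamma\ge2\alpha E-\alpha^2(4m+7)E=\alpha E\ge\tfrac\alpha7\|x\|^2.\qquad∎$$

For each of these matrices, the cost $\frac12x^TAx$ satisfies the RDP of every order, with $\delta=\sqrt{1-\kappa}$. Adding an identity block extends it to any larger dimension.

### 3.4. Proofs of the theorems

*Proof of Theorem 2.* Fix $|R|\le r$ and take $A$ from Lemma 7. The diagonal of $A_{I\cap R}$ is positive. If this matrix were not positive definite, it would contain a critical submatrix. Since $\kappa>1/4$, Lemma 8(a) excludes this. By Lemma 7, $I$ is a convex block.

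On each axis the derivative of $f$ is monotone and expands distances by at least $\varepsilon$, so $f$ is strongly convex or strongly concave there. Thus $-f$ is bounded below exactly on the axes outside $I$, and the same argument applies to it. Lemma 9(a) gives the counterexample at $\sqrt3/2$. ∎

*Proof of Theorem 3.* Suppose that $f$ is bounded below on $k$-sparse vectors but is not restricted strongly convex. For some $R$, the matrix of Lemma 7 is not positive definite, while its principal submatrices of size at most $k$ are. It therefore contains a critical submatrix of size $m\ge k+1$.

Conversely, every admissible critical matrix of size $m\ge k+1$ defines such a cost, with $r=m$. Hence
$$1-\tau_k^2=\sup_{m\ge k+1}\kappa_m.$$
Lemma 8 gives the upper bounds and $\limsup_k k(1-\tau_k^2)\le K$. Lemma 9(b) with $m=k+1$ gives the lower bound, and hence the limit. Lemma 9(a) gives the value of $\tau_1$. ∎

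*Proof of Theorem 4.* Subtract an affine function so that $f(0)=0$ and $\nabla f(0)=0$. This changes neither the RDP nor the blocks.

Go through the axes on which $f$ is convex. Add each index $i$ to an existing convex block if the result is still a convex block, and otherwise open the new block $\{i\}$. We show that at most $2/\varepsilon$ blocks can reject $i$.

Suppose that $q\ge1$ blocks reject $i$. By Lemma 7 they contain disjoint sets $S_1,\dots,S_q$, of size less than $r$, such that $f$ is bounded below on $\mathbb R^{S_l}$ but not on $\mathbb R^{S_l\cup\{i\}}$. For one such set $S$, put
$$F(t)=f(te_i),\qquad\varphi(t)=\min_{y\in\mathbb R^S}f(te_i+y).$$

By Lemma 7 the minimizer $y(t)$ exists and is unique, and (1) makes it $(\delta/\varepsilon)$-Lipschitz in $t$. Thus $\varphi$ is $C^1$, with $\varphi'(t)=\partial_if(te_i+y(t))$ and $\varphi(0)=\varphi'(0)=0$. The gradient of $f$ on $\mathbb R^{S\cup\{i\}}$ is injective, and its $S$-components vanish along this curve. So $\varphi'$ is injective, and $\varphi$ is convex or concave. As $\varphi$ is unbounded below, it is concave and $\varphi\le0$.

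Strong convexity on the slice now gives
$$0\ge\varphi(t)\ge F(t)-\frac1{2\varepsilon}\sum_{j\in S}\partial_jf(te_i)^2.$$
Sum over the $q$ sets, and apply (3) and (2) with $x=te_i$ and $z=\nabla f(te_i)$. For $t>0$ we obtain
$$2q\varepsilon F(t)\le\sum_{j\ne i}\partial_jf(te_i)^2\le\min\{t^2,\,2tF'(t)\}.$$
Since $F(t)>0$, the bound by $2tF'(t)$ gives $F(t)\ge F(1)t^{q\varepsilon}$ for $t\ge1$. The bound by $t^2$ then forces $q\varepsilon\le2$.

The convex axes are thus covered by at most $1+2/\varepsilon$ blocks. The same argument for $-f$ covers the concave axes. In Lemma 9(c) every block is a singleton, which proves the lower bound. ∎

## 4. APPLICATION TO POISSON DENOISING

Let $y\in\mathbb N^p$ be the observed counts and let $\Phi\in\mathbb R^{p\times n}$ be a dictionary. The Poisson negative log-likelihood is $F_y(x)=\sum_i(x_i-y_i\log x_i)$, with $0\log0=0$. It equals $+\infty$ unless $x\ge0$ and $x_i>0$ wherever $y_i>0$. In [1], GSP is run on the Moreau–Yosida envelope
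$$\mathcal M(\alpha)=\inf_s\Big[\frac1{2\lambda}\|s-\alpha\|^2+F_y(\Phi s)\Big],$$
and whether $\mathcal M$ has the RDP is left open.

**Proposition 10.** *Suppose that some nonzero $k$-sparse $\alpha$ satisfies $F_y(\Phi\alpha)<\infty$. Then for all $\lambda,\beta>0$, $r\ge k$ and $\delta<1$, the cost $\mathcal M/\beta$ fails $\mathrm{RDP}(r,\delta)$.*

*Proof.* The envelope is differentiable, and it is bounded below because $F_y$ is. Under the RDP, Lemma 7 would make it strongly convex on $\mathbb R^{\mathrm{supp}\,\alpha}$. But $\mathcal M(t\alpha)\le F_y(t\Phi\alpha)=O(t)$ as $t\to+\infty$. ∎

In the noise model of [1], the coefficients of a nonzero true image satisfy this hypothesis almost surely. The convergence observed in the experiments of [1] therefore cannot be deduced from the global RDP, whatever the dictionary or the smoothing parameter.

## 5. CONCLUSION

The RDP lets the signs of the diagonal depend on the pair of points, but the curvature of the cost has much less freedom. Below $\sqrt3/2$, one splitting of the coordinates describes it on every coordinate subspace of dimension at most $r$. When (P) has a solution, non-convexity on these subspaces requires $1-\delta^2\le(10\sqrt5-22+o(1))/k$, and this constant is sharp.

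We have not determined $\tau_k$ exactly for fixed $k\ge2$, nor the best constant in Theorem 4. Our proofs use the symmetry of the Hessian, so the corresponding questions for operators that are not gradients also remain open.
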